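\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{Exact Clustering of Discrete Distributions\\ with Corrupted Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a rotationally invariant polynomial-time algorithm that clusters a mixture of $k$ Bernoulli product distributions exactly, even after an adversary has inspected the $m$ samples and replaced $q$ of them. Suppose that the centers lie in $[0,\sigma^2]^n$ and that the smallest cluster has $s\ge Cq$ samples. Every intact sample is classified correctly once the squared distances between centers exceed a constant times
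\[
\sigma^2\Big(L+\sqrt{nL/s}\Big)+\frac qs\big(1+\sigma^2\sqrt n\big),\qquad L=\frac ms+\log m .
\]
Without corruption, this improves the separation in Mitra's theorem by a factor of order at least $k$, replaces its linear dependence on $n$ by a square root, and drops its density assumption. We prove that the corruption term is necessary for every algorithm. The whole condition is optimal up to a constant factor when $s\ge m/\log m$, and also when $q\ge m/\sqrt{\min(m,n)}$.
\end{abstract}

\section{Introduction}

In this paper we study how far apart the centers of a discrete mixture must be if every genuine sample is to be classified correctly while some other samples have been forged. We give an algorithm and a lower bound. They match up to a constant factor, for dense and sparse data alike, unless there are both very small clusters and few forged samples.

The data are $m$ independent vectors in $\{0,1\}^n$. Each is drawn from one of $k$ product distributions, whose centers $\mu_1,\dots,\mu_k$ lie in $[0,\sigma^2]^n$. Let $\Delta$ be the least distance between two centers and $w_{\min}$ the least mixing weight. In answer to a conjecture of McSherry \cite{mcsherry}, Mitra \cite{mitra} showed that such data can be clustered by a geometric algorithm, one whose behavior does not change when the data are rotated. His theorem gives exact recovery when
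\begin{equation}\label{eq:mitra}
\Delta^2\ge \frac{Ck\sigma^2}{w_{\min}}\Big(1+\frac nm+\log m\Big)
\qquad\text{and}\qquad \sigma^2\ge\frac{\log^6 n}{n}.
\end{equation}

We keep rotational invariance and strengthen this theorem in two ways. First, we need less separation. For $k$ equal clusters and $n=m$, the requirement drops from order $\sigma^2k^2\log m$ to $\sigma^2(k+\log m)$. For two equal clusters and $n=m^2$, it drops from $\sigma^2m$ to $\sigma^2\sqrt{m\log m}$. Second, and this is the main point, we allow an adversary to replace $\varepsilon w_{\min}m$ samples by arbitrary vectors. The price is an additional term
\[
\varepsilon\,(1+\sigma^2\sqrt n)
\]
in the squared separation, and no algorithm can avoid it.

It may be surprising that the dimension appears here, since robust estimators of a mean have errors that do not grow with the dimension. The reason is that exact recovery must protect each sample separately. The adversary can move the apparent position of a center only slightly, but it can move it in the direction of the noise of one chosen sample, and that noise is a long vector.

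An algorithm that meets the bound faces three obstacles. When $n$ is large, the centers cannot be estimated to accuracy $\Delta$ at our separation. The squared lengths of sparse samples fluctuate far more than their inner products, so distances are unreliable. Finally, the centers are arbitrary, so their mutual distances can lie on many scales.

We therefore discard the diagonal of the Gram matrix and substitute a smaller one. The corrupted rows may make the new matrix indefinite. We show how to restore positivity by deleting a number of samples proportional to the number corrupted. This gives a Euclidean embedding with little noise, in which a filtered $k$-means relaxation makes equally few mistakes. A last step, based on the phase of an empirical characteristic function, corrects all of these mistakes without losing a logarithm.

Section~\ref{sec:model} gives the model, the results and the related work. Section~\ref{sec:algorithm} describes the algorithm. Section~\ref{sec:analysis} proves its correctness and then the lower bound.

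\section{Model}\label{sec:model}

Let $k\ge2$, $0<\sigma^2\le1$ and $\mu_1,\dots,\mu_k\in[0,\sigma^2]^n$. The set $[m]$ is divided into unknown clusters $T_1,\dots,T_k$ of sizes $m_1,\dots,m_k$, and $r(i)$ denotes the cluster of $i$. The matrix $A$ has columns $x_1,\dots,x_m$. Its entries are independent $0/1$ variables with $\Ex x_i=\mu_{r(i)}$. We write
\[
s=\min_r m_r=w_{\min}m,\qquad L=\frac1{w_{\min}}+\log m,\qquad
\rho_0=\sigma^2\Big(L+\sqrt{nL/s}\Big).
\]

An adversary sees the centers, the clusters and $A$. It replaces at most $q$ columns by arbitrary vectors of $\mathbb R^n$. These columns are \emph{corrupted} and the others are \emph{intact}. The algorithm receives the resulting matrix $A'$. It \emph{clusters exactly} if it returns a partition of $[m]$ that agrees with $T_1,\dots,T_k$ on the intact indices, up to the names of the parts.

\medskip
\noindent\textbf{Separation condition:} For a sufficiently large absolute constant $C$, we have $1\le q\le s/C$ and
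\begin{equation}\label{eq:sep}
\Delta^2=\min_{r\ne t}\|\mu_r-\mu_t\|^2\ \ge\ C\Big(\rho_0+\frac qs\big(1+\sigma^2\sqrt n\big)\Big).
\end{equation}

Our main result, Theorem~\ref{thm:main}, is that under this condition a polynomial-time algorithm clusters exactly with probability at least $1-m^{-3}$. The algorithm reads only the inner products between samples. It is told $n$, $\sigma$ and $s$, but not $k$, $q$ or $\Delta$. If only $\Delta^2\ge C\rho_0$ holds, its intermediate clustering still has just $O(q)$ mistakes (Lemma~\ref{lem:centers}).

For uncorrupted data, $\Delta^2\ge C\rho_0$ and $s\ge C$ suffice, and knowledge of $k$ alone is enough (Theorem~\ref{thm:clean}). Up to the value of the constant, this covers every instance satisfying \eqref{eq:mitra}. Indeed,
\[
\rho_0\le\frac32\sigma^2\Big(\frac{1+n/m}{w_{\min}}+\log m\Big),
\]
and \eqref{eq:mitra} forces $s\ge C$ because $\Delta^2\le n\sigma^4$.

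Theorem~\ref{thm:lower} shows that every algorithm, geometric or not and efficient or not, needs \eqref{eq:sep} with $L$ replaced by $\log m$. So \eqref{eq:sep} is optimal up to a constant factor in two regimes:
\begin{itemize}
\item $w_{\min}\ge1/\log m$, for every $q\le s/C$, since then $L\le2\log m$;
\item $m/\sqrt{\min(m,n)}\le q\le s/C$, for all cluster sizes, since then the corruption term dominates the terms coming from $1/w_{\min}$. Here $k$ may be as large as a constant times $\sqrt{\min(m,n)}$.
\end{itemize}

\paragraph{Related Work.}
Seif and Chen \cite{seif} refined the analysis of Mitra's algorithm. Their condition retains the term $k\sigma^2(1+n/m)/w_{\min}$. Vu \cite{vu} gave a projection algorithm for hidden partitions in graphs.

For uncorrupted sub-Gaussian mixtures, Royer \cite{royer} and Giraud and Verzelen \cite{gv} proved exact recovery by the $k$-means relaxation of Peng and Wei \cite{pw}. Chen and Yang \cite{cy} obtained sharp constants for Gaussians. Our $\rho_0$ has the form of the condition in \cite{royer,gv}. There, however, $\sigma^2$ is a sub-Gaussian parameter, which for a Bernoulli variable of small mean $p$ has order $1/\log(1/p)$ rather than $p$. Sparse data have been treated through the Gram matrix with its diagonal deleted in \cite{nst,bt,braun,qing}. These papers concern bipartite block models, in which the coordinates are clustered too, and they do not allow corruption.

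With corrupted samples, most guarantees concern approximate clustering; see for example \cite{dklp}. The closest work we know is that of Jana, Yang and Kulkarni \cite{jyk}. They attain the optimal misclassification rate for sub-Gaussian mixtures with adversarial outliers, given an initial clustering and $\Delta^2\ge C\sigma^2n/w_{\min}$. Corrupted vertices in the stochastic block model are studied in \cite{caili,lm,ding}. We are not aware of an earlier determination of the separation needed for exact recovery in a high-dimensional mixture with corrupted samples.

Several of our tools are borrowed. Estimating the diagonal from similar samples is an idea of \cite{pecok,royer}. Filtering comes from \cite{dkklms}, and filtering a graph by the squared entries of an eigenvector from \cite{acharya}. The convex program in \textsc{Embed}, and the use of its dual, are due to Steinhardt, Charikar and Valiant \cite{scv}. Lemma~\ref{lem:hollow} uses the moment comparison method of Bandeira and van Handel \cite{bvh}; Braun \cite{braun} proved a bound of this kind when $n$ is at least of order $m\log^2m$. Characteristic functions are used for robust estimation in \cite{bahmani}. Moving a distribution slightly so as to change the label of one chosen point is familiar from lower bounds for targeted poisoning \cite{blum,wang}.

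\section{The Algorithm}\label{sec:algorithm}

Let $G=A'^{\,T}A'$. The algorithm uses two absolute constants $C_1$ and $C_2$, fixed in Lemmas~\ref{lem:noise} and~\ref{lem:spread}, and the parameters
\[
\tau=C_1s\rho_0,\qquad \Lambda=13\tau,\qquad \rho=\Lambda/s,\qquad b=1+\sigma^2\sqrt n,\qquad \theta=\frac1{12b}.
\]
It has three stages. \textsc{Embed} represents most samples by new vectors with the same pairwise inner products and adjusted lengths. \textsc{Centers} moves most of these vectors close to their cluster means and reads off approximate clusters. \textsc{Project} uses these clusters to estimate every $\ip{x_i}{\mu_r}$, and then classifies all $m$ samples.

The first two stages maintain a set $S$ of \emph{active} indices, initially $[m]$. Each index has a counter, initially $0$. To \emph{charge} a probability vector $\alpha$ on $S$ means to add $\alpha_i$ to the counter of each $i\in S$, and then to delete from $S$ every index whose counter is at least $1$. No counter reaches $2$, so there are at most $2m$ charges. The algorithm gives up if more than $s/2$ indices are deleted.

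Call a probability vector on $S$ \emph{flat} if its entries are at most $2/s$. Let $\mathcal W$ be the set of $S\times S$ matrices with flat columns. For a matrix $Y$ with columns $(y_i)_{i\in S}$, the minimax theorem gives
\begin{equation}\label{eq:scv}
\omega:=\min_{W\in\mathcal W}\|Y(I-W)\|^2=\max_{\Sigma\succeq0,\ \tr\Sigma=1}\ \sum_{i\in S}\omega_i(\Sigma),
\end{equation}
where $\omega_i(\Sigma)=\min_{w\text{ flat}}(y_i-Yw)^T\Sigma(y_i-Yw)$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. As is customary, we treat eigendecompositions and convex programs such as \eqref{eq:scv} as exactly solvable in polynomial time.

\begin{algorithm}[ht]
\caption{$\textsc{Cluster}(G)$}
\begin{algorithmic}[1]
\STATE $(y_i)_{i\in S}=\textsc{Embed}(G)$
\STATE $(P_1,\dots,P_k)=\textsc{Centers}((y_i)_{i\in S})$
\STATE \textbf{return} $\textsc{Project}(G,P_1,\dots,P_k)$
\end{algorithmic}
\end{algorithm}

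\begin{algorithm}[ht]
\caption{$\textsc{Embed}(G)$}
\begin{algorithmic}[1]
\STATE Call $j\ne i$ a \emph{neighbor} of $i$ if $|G_{ia}-G_{ja}|\le2\tau$ for all but at most $s/4$ indices $a$
\STATE Let $d_i$ be the median of $G_{ij}$ over the neighbors $j$ of $i$ (or $0$ if there are none)
\STATE Let $K$ equal $G$ off the diagonal, and put $K_{ii}=d_i+7\tau$
\LOOP
\STATE Put $\gamma=\max\{\Lambda,-\lambda_{\min}(K_{SS})\}$ and $Y=(K_{SS}+\gamma I)^{1/2}$
\STATE Compute $\omega$ and a maximizer $\Sigma$ in \eqref{eq:scv}
\STATE \textbf{if} $\omega>4\gamma$, charge $(\omega_i(\Sigma)/\omega)_i$
\STATE \textbf{else if} $\gamma>\Lambda$, charge $(v_i^2)_i$ for a unit vector $v$ with $Yv=0$
\STATE \textbf{else return} the columns of $Y$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Centers}((y_i)_{i\in S})$}
\begin{algorithmic}[1]
\FOR{$h=1,2,\dots$}
\STATE Let $Y$ have columns $(y_i)_{i\in S}$, for the current $S$
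\STATE Let $Z$ maximize $\tr(YZY^T)-4\Lambda\tr Z$ over symmetric $Z\succeq0$ in $\mathcal W$
\STATE Put $\hat y_i=\sum_jZ_{ij}y_j$, \ $\xi_i=\sum_jZ_{ij}\|\hat y_i-\hat y_j\|^2$, \ $\Xi=\sum_i\xi_i$, \ $\nu=\|Y(I-Z)\|^2$
\STATE \textbf{if} $\Xi>4C_2(\Lambda+\nu)h/s$, charge $(\xi_i/\Xi)_i$
\STATE \textbf{else if} $\nu>20\Lambda$, charge $(v_i^2)_i$ for a top right singular vector $v$ of $Y(I-Z)$
\STATE \textbf{else} leave the loop
\ENDFOR
\STATE Call $i\in S$ a \emph{core} index if $\|\hat y_i-\hat y_j\|\le2\sqrt\rho$ for at least $s/2$ indices $j\in S$
\STATE Join two core indices $i,j$ if $\|\hat y_i-\hat y_j\|\le6\sqrt\rho$
\STATE \textbf{return} the connected components
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Project}(G,P_1,\dots,P_k)$}
\begin{algorithmic}[1]
\FOR{each $i\in[m]$ and $r\in[k]$}
\STATE Over $j\in P_r\setminus\{i\}$, compute the median $\bar\lambda$ of $G_{ij}$ and the average $\hat\phi$ of $e^{\ii\theta G_{ij}}$
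\STATE Let $\hat\lambda_{ir}$ be the solution $u$ of $u\sin\theta\equiv\arg\hat\phi\pmod{2\pi}$ nearest to $\bar\lambda$ (with $\arg0=0$)
\ENDFOR
\STATE For $r\ne t$, put $f_{rt}(i)=\hat\lambda_{ir}-\hat\lambda_{it}$
\STATE Let $\kappa_{rt}$ be the average of the median of $f_{rt}$ on $P_r$ and its median on $P_t$
\STATE Assign each $i$ to an $r$ with $f_{rt}(i)>\kappa_{rt}$ for all $t\ne r$ (arbitrarily if there is none)
\STATE \textbf{return} the resulting partition
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

Put $p=\sigma^2$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants that do not depend on $C$, which is chosen last. In the lemmas we assume only that $1\le q\le s/C$ and $\Delta^2\ge C\rho_0$. In particular, $m$ and $\Delta^2/\rho$ exceed any constant we need.

Since $np^2\ge\Delta^2\ge C\rho_0$, we have $p\sqrt n\ge\sqrt{L/s}$, and therefore
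\begin{equation}\label{eq:basic}
np\ge CL,\qquad \max\{pm,\ p\sqrt{nm},\ L\}\le s\rho_0 .
\end{equation}
Also $k+\log m\le L$. We use three standard inequalities. The first two are in \cite[Chapters 2 and 6]{blm} and the third is in \cite[Section 4.6]{vershynin}.

\begin{theorem}\label{thm:tools}
For $u\ge0$, each of the following holds with probability at least $1-2e^{-u}$.
\begin{itemize}
\item[(a)] (Bernstein.) A sum of independent centered variables, bounded by $a$ and of total variance at most $v$, has absolute value $O(\sqrt{vu}+au)$.
\item[(b)] A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by at most $\sqrt{2u}$.
\item[(c)] An $n_1\times n_2$ matrix $X$ with independent, identically distributed, centered entries of variance $2$, bounded by $2$, satisfies $\|X^TX-2n_1I\|\lesssim\sqrt{n_1(n_2+u)}+n_2+u$.
\end{itemize}
\end{theorem}

Let $M=\Ex A$, and let $N=A-M$ have columns $z_i$. Let $H$ be $N^TN$ with its diagonal set to zero. Its norm can be bounded at every density.

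\begin{lemma}\label{lem:hollow}
With probability at least $1-2m^{-6}$, we have $\|H\|\lesssim p\sqrt{nm}+pm+\log m$.
\end{lemma}

\begin{proof}
Let $\ell=2\lceil\log m\rceil\le m$. Then $\tr H^\ell$ is the sum of $\prod_{a=1}^\ell N_{l_ai_a}N_{l_ai_{a+1}}$ over the closed walks $i_1,l_1,\dots,i_\ell,l_\ell,i_{\ell+1}=i_1$ that alternate between samples and coordinates and have $i_a\ne i_{a+1}$. A term has mean zero unless every edge of the walk is used at least twice. In that case its mean is at most $p^e$, where $e$ is the number of distinct edges.

Group these walks by shape, that is, up to renaming samples and coordinates. Suppose a shape has $u$ samples, $v$ coordinates and $e$ edges. Then $u,v\le\ell$. We have $e\ge u+v-1$ by connectivity, and $e\ge2v$ because each coordinate has two distinct neighbors. Put $\beta=\max\{p,\ell/m\}\le1$, $m'=\beta m$ and $n'=np^2/\beta$. The shape contributes at most
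\[
m^un^vp^e\le m^u(np^2)^v\beta^{e-2v}\le m^u(np^2)^v\beta^{u-1-v}=m\,(m')^{u-1}(n')^v .
\]

Now let $X$ have $n_1=\lceil n'\rceil+\ell$ rows and $n_2=\lceil m'\rceil+\ell\le2m$ columns. Let its entries be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. They are centered, and all their higher moments are at least $1$. Let $H'$ be $X^TX$ with its diagonal set to zero. The same shape contributes at least $(m')^{u-1}(n')^v$ to $\Ex\tr(H')^\ell$. Hence
\[
\Ex\|H\|^\ell\le m\,\Ex\tr(H')^\ell\le2m^2\,\Ex\|H'\|^\ell .
\]
We have $\|H'\|\le2\|X^TX-2n_1I\|$ and $\ell\le m'$. Integrating the tail in Theorem~\ref{thm:tools}(c) gives
\[
(\Ex\|H'\|^\ell)^{1/\ell}\lesssim\sqrt{n_1n_2}+n_2\lesssim\sqrt{n'm'}+m'\le p\sqrt{nm}+pm+\ell .
\]
Markov's inequality completes the proof.
\end{proof}

Let $\Pi$ be the orthogonal projection onto the span of the centers. The next lemma collects what the first two stages need from the randomness.

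\begin{lemma}\label{lem:noise}
For a suitable absolute constant $C_1$, with probability at least $1-m^{-4}$ the following hold for all $i\in[m]$ and $t\in[k]$.
\begin{itemize}
\item[(a)] $\|H\|\le\tau/2$ and $\|\Pi N\|^2\le\tau/2$.
\item[(b)] $\|x_i\|_1\le2np$ and $|\ip{z_i}{\mu_t}|\le\tau/4$.
\item[(c)] $\big|\sum_{j\in T_t}H_{ij}\big|\le m_t\rho$.
\item[(d)] $|\ip{z_i}{u}|\le\sqrt\rho\,\|u\|+\rho$ for every $u$ in the span of the centers with $\|u\|_\infty\le p$.
\end{itemize}
\end{lemma}

\begin{proof}
We use \eqref{eq:basic} throughout. The bound on $H$ is Lemma~\ref{lem:hollow}. For a unit vector $u$, the function $\|N^Tu\|$ of $A$ is convex and $1$-Lipschitz, and its mean is at most $\sqrt{pm}$. The unit sphere of the span has a $\frac12$-net of at most $5^k$ points. Theorem~\ref{thm:tools}(b) on this net gives $\|\Pi N\|^2\lesssim pm+L\lesssim s\rho_0$.

Bernstein's inequality gives $\|x_i\|_1\le2np$ and $|\ip{z_i}{\mu_t}|\lesssim\sqrt{np^3\log m}+p\log m\lesssim s\rho_0$.

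For (c), condition on an $x_i$ with $\|x_i\|_1\le2np$, so that $\|z_i\|^2\le3np$. The sum consists of the independent centered terms $N_{li}N_{lj}$ with $j\in T_t\setminus\{i\}$. They are bounded by $1$ and have total variance at most $3np^2m_t$. So the sum is $O(p\sqrt{nm_t\log m}+\log m)=O(m_t\rho_0)$.

For (d), give the span the norm $\|u\|_\circ=\sqrt{pL}\,\|u\|+L\|u\|_\infty$. For a fixed $u$, Bernstein's inequality gives $|\ip{z_i}{u}|\lesssim\|u\|_\circ$ with probability at least $1-2e^{-20L}$. The unit sphere of this norm has a $\frac12$-net, in the same norm, of at most $5^k$ points. So the bound holds for all $u$ at once, with twice the constant. It remains to note that $pL\le\rho_0$.
\end{proof}

We assume this event from now on. It depends only on $A$, and the analysis of \textsc{Embed} and \textsc{Centers} uses no further randomness. We first show that the intact part of $K$ is a Gram matrix with little noise.

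\begin{lemma}\label{lem:ideal}
There is an $m\times m$ matrix $K^*\succeq0$ that agrees with $K$ on all pairs of intact indices and has the following properties.
\begin{itemize}
\item[(a)] $v^TK^*v\le\Lambda\|v\|^2$ whenever $v$ sums to zero on each $T_r$.
\item[(b)] Let $y_1^*,\dots,y_m^*$ have Gram matrix $K^*+\Lambda I$. Let $\bar y_r$ be their mean over $T_r$, and let $E^*$ have columns $e_i^*=y_i^*-\bar y_{r(i)}$. Then $\|E^*\|^2\le2\Lambda$, and $\|\bar y_r-\bar y_t\|\ge\Delta/2$ for $r\ne t$.
\item[(c)] For $i\in T_r$ and every $y$ in the convex hull of $\bar y_1,\dots,\bar y_k$,
\[
|\ip{e_i^*}{y-\bar y_r}|\lesssim\rho+\sqrt\rho\,\|y-\bar y_r\| .
\]
In particular, $|\ip{e_i^*}{\bar y_t-\bar y_r}|\le\|\bar y_t-\bar y_r\|^2/100$ for all $t$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:noise}(a,b), $|G_{ij}-\ip{\mu_{r(i)}}{\mu_{r(j)}}|\le\tau$ for distinct intact $i,j$. Fix an intact $i\in T_r$. Every other intact member of $T_r$ is a neighbor of $i$, so most neighbors of $i$ are intact. If $j$ is an intact neighbor, some intact $a\in T_r\setminus\{i,j\}$ has $|G_{ia}-G_{ja}|\le2\tau$. Thus
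\[
\big|G_{ij}-\|\mu_r\|^2\big|\le|G_{ij}-G_{ja}|+|G_{ja}-G_{ia}|+\big|G_{ia}-\|\mu_r\|^2\big|\le5\tau .
\]
It follows that $|d_i-\|\mu_r\|^2|\le5\tau$. This is all we use about $d_i$.

Put $K^*_{ij}=\ip{x_i}{x_j}$ for $i\ne j$, using the original samples. Put $K^*_{ii}=K_{ii}$ for intact $i$, and $K^*_{ii}=\|\mu_{r(i)}\|^2+7\tau$ otherwise. Then
\begin{equation}\label{eq:Kstar}
K^*=M^TM+M^TN+N^TM+H+D,
\end{equation}
where $D$ is diagonal with entries in $[1.5\tau,12.5\tau]$. Since $M^TN=M^T\Pi N$ and $H+D\succeq N^T\Pi N$, we get
\begin{equation}\label{eq:lowerK}
K^*\succeq(M+\Pi N)^T(M+\Pi N)\succeq0 .
\end{equation}
If $v$ sums to zero on each cluster, then $Mv=0$ and $v^TK^*v=v^T(H+D)v\le\Lambda\|v\|^2$. This proves (a) and the bound on $E^*$.

Let $y=\sum_t\beta_t\bar y_t$ be a convex combination, and put $a=\sum_t\beta_t\one_{T_t}/m_t-\one_{T_r}/m_r$. Then $y-\bar y_r=\sum_ja_jy_j^*$. Also $\|a\|^2\le2/s$, $\|a\|_\infty\le1/s$ and $\|Ma\|_\infty\le p$. By \eqref{eq:lowerK},
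\[
\|y-\bar y_r\|\ge\|Ma\|-\|\Pi Na\|\ge\|Ma\|-\sqrt\rho .
\]
Taking $y=\bar y_t$ finishes (b).

For (c), put $a'=\one_{\{i\}}-\one_{T_r}/m_r$. Then $Ma'=0$ and $\|a'\|_1\le2$. By \eqref{eq:Kstar},
\[
\ip{e_i^*}{y-\bar y_r}=\ip{a'}{N^TMa+Ha+(D+\Lambda I)a}.
\]
By Lemma~\ref{lem:noise}(c,d), each entry of the second vector is $O(\rho+\sqrt\rho\,\|Ma\|)$. The preceding bound on $\|Ma\|$ gives (c).
\end{proof}

In any round of either loop, let $U$ and $B$ be the sets of active intact and active corrupted indices, and put $U_r=U\cap T_r$. Let $Q$ be the orthogonal projection of $\mathbb R^S$ that averages over each $U_r$ and fixes the coordinates in $B$. A single set as a subscript of a matrix selects columns.

We use two facts about charging. After $h$ charges, at most $h$ indices have been deleted. Also, the corrupted indices receive less than $2q$ in total. So it is enough to show that a constant share of each charge falls on $B$.

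\begin{lemma}\label{lem:embed}
\textsc{Embed} returns after at most $72q$ charges. The vectors it returns have Gram matrix $K_{SS}+\Lambda I$.
\end{lemma}

\begin{proof}
As long as at most $72q$ charges have been made, $|U_r|\ge s/2$ for all $r$. We show that in such a round any charge puts at least $1/36$ on $B$. This rules out a charge number $72q+1$.

Suppose that $\omega>4\gamma$. For $i\in U_r$, the uniform vector on $U_r$ is flat, so it can be used in the definition of $\omega_i$. By Lemma~\ref{lem:ideal}(a),
\[
\sum_{i\in U}\omega_i(\Sigma)\le\|Y(I-Q)\|^2\le\Lambda+\gamma\le2\gamma<\omega/2 .
\]
So $B$ receives at least $1/2$.

Suppose instead that $\omega\le4\gamma$ and $\gamma>\Lambda$. Then $Y$ is singular, so $v$ exists. Let $W$ attain the minimum in \eqref{eq:scv}. Flatness gives $\|W_B\|_F^2\le2q/s\le1/4$. Put $a=(I-W_{BB})^{-1}v_B$, extended by zero on $U$, so that $\|a\|\le2\|v_B\|$. The vector $v'=v-(I-W)a$ vanishes on $B$ and equals $v_U+W_{UB}a$ on $U$. Hence $\|v'\|\ge1-2\|v_B\|$. Since $K_{UU}\succeq0$ and $Yv=0$,
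\[
\gamma\|v'\|^2\le\|Yv'\|^2=\|Y(I-W)a\|^2\le16\gamma\|v_B\|^2 .
\]
Therefore $\|v_B\|\ge1/6$, as required. The last claim holds because $\gamma=\Lambda$ on return.
\end{proof}

The families $(y_i)$ and $(y_i^*)$ now have the same Gram matrix on $U$. After placing both in $\mathbb R^m$ and rotating one of them, we may assume that $y_i=y_i^*$ for $i\in U$.

For the next two lemmas, fix a round of \textsc{Centers} and put
\[
g=m-|U|,\qquad R=(\Lambda+\nu)g/s .
\]
Assume that $g\le c_0s$, where $c_0\le1/200$ is a sufficiently small absolute constant. Then $|B|\le g$ and $|U_r|\ge s/2$. The matrix $Z$ is doubly stochastic, so $\|Z\|\le1$. By flatness, $\|Z_B\|_F^2\le2g/s\le1/100$.

A corrupted sample has no center, so we assign it one by harmonic extension. Put $\tilde y_i=\bar y_{r(i)}$ for $i\in U$, and
\[
\tilde Y_B=\tilde Y_UZ_{UB}(I-Z_{BB})^{-1}.
\]
The matrix $Z_{UB}(I-Z_{BB})^{-1}$ is nonnegative. Its columns sum to one, because $\one^TZ_{UB}=\one^T(I-Z_{BB})$. So every $\tilde y_j$ lies in the convex hull of the $\bar y_r$, and
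\begin{equation}\label{eq:harmonic}
\tilde y_j=\sum_{i\in S}Z_{ij}\tilde y_i\qquad(j\in B).
\end{equation}
Let $E=Y-\tilde Y$. Its columns in $U$ are the $e_i^*$, so $\|E_U\|^2\le2\Lambda$. By \eqref{eq:harmonic},
\[
(Y(I-Z))_B=E_B(I-Z_{BB})-E_UZ_{UB},
\]
and therefore $\|E_B\|^2\lesssim\Lambda+\nu$. Finally, define
\begin{align*}
F&=\sum_{i,j\in U}Z_{ij}\|\tilde y_i-\tilde y_j\|^2, &
F'&=\sum_{i\in S,\,j\in B}Z_{ij}\|\tilde y_i-\tilde y_j\|^2,\\
J&=\Lambda\tr((I-Q)Z), &
V&=\sum_{i\in S}\|\hat y_i-\tilde y_i\|^2 .
\end{align*}
The next lemma says that the relaxation can err on the intact samples only if it spreads corrupted samples over distant clusters.

\begin{lemma}\label{lem:sdp}
$F+\|EZ\|_F^2\lesssim R+\sqrt{RF'}$.
\end{lemma}

\begin{proof}
The matrix $E(I-Q)$ involves only the columns $E_U$, so
\begin{equation}\label{eq:E1}
\|E(I-Q)Z^{1/2}\|_F^2\le2J .
\end{equation}
Let $\bar e_r$ be the mean of $e_i^*$ over $U_r$. The $e_i^*$ sum to zero over $T_r$, so $|U_r|^2\|\bar e_r\|^2\le2\Lambda|T_r\setminus U_r|$. Hence $\sum_{i\in U}\|\bar e_{r(i)}\|^2\le4R$. The columns of $EQ$ are the $\bar e_{r(i)}$ on $U$ and those of $E$ on $B$. Since $\tr Z_{BB}\le2g/s$,
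\begin{equation}\label{eq:E2}
\|EQZ^{1/2}\|_F\le2\sqrt R+\|E_B\|\sqrt{\tr Z_{BB}}\lesssim\sqrt R .
\end{equation}
Thus $\|EZ\|_F^2\le\|EZ^{1/2}\|_F^2\lesssim J+R$, and it suffices to bound $F+J$.

We compare $Z$ with a repaired solution. Put
\[
a_{rt}=\sum_{i\in U_r,\,j\in U_t}Z_{ij},\qquad
u_{rt}=\frac{\one_{U_r}}{|U_r|}-\frac{\one_{U_t}}{|U_t|},\qquad
Z'=QZQ+\sum_{r<t}a_{rt}u_{rt}u_{rt}^T .
\]
Then $Z'\succeq0$ and $Z'\one=\one$. Its entries vanish on $U_r\times U_t$ for $r\ne t$. On $U_r\times U_r$ they equal $\sum_ta_{rt}/|U_r|^2\in[0,2/s]$. All its other entries are averages of entries of $Z$. So $Z'$ is feasible. Since $\|u_{rt}\|^2\le4/s$, the optimality of $Z$ gives
\begin{equation}\label{eq:opt}
\sum_{r<t}a_{rt}\big(\|Yu_{rt}\|^2-16\rho\big)+4J\le\|YZ^{1/2}\|_F^2-\|YQZ^{1/2}\|_F^2 .
\end{equation}
The vector $Yu_{rt}$ is within $\sqrt{8\rho}$ of $\bar y_r-\bar y_t$. By Lemma~\ref{lem:ideal}(b), each bracket on the left is at least $\frac12\|\bar y_r-\bar y_t\|^2$. So the left side is at least $F/4+4J$.

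We have $YQ=\tilde Y+EQ$ and $Y=YQ+E(I-Q)$. By \eqref{eq:E1} and \eqref{eq:E2}, the right side of \eqref{eq:opt} is at most $2J+O(\sqrt{JR})+2X$, where
\[
X=\tr\big(E(I-Q)Z\tilde Y^T\big)=\sum_{i\in U,\,j\in S}Z_{ij}\ip{e_i^*-\bar e_{r(i)}}{\tilde y_j-\tilde y_i}.
\]
We could subtract $\tilde y_i$ here because the rows of $Z$ sum to one and the vectors $e_i^*-\bar e_r$ sum to zero over $U_r$.

By Cauchy--Schwarz, the vectors $\bar e_{r(i)}$ contribute at most $2\sqrt{R(F+F')}$ to $X$. For the vectors $e_i^*$ we use Lemma~\ref{lem:ideal}(c). The terms with $j\in U$ contribute at most $F/100$. The terms with $j\in B$ have total weight at most $g$, so they contribute $O(\rho g+\sqrt{\rho gF'})$. As $\rho g\le R$, we obtain
\[
\frac F4+2J\le\frac F{50}+O\Big(R+\sqrt{RJ}+\sqrt{RF}+\sqrt{RF'}\Big).
\]
This implies $F+J\lesssim R+\sqrt{RF'}$.
\end{proof}

The algorithm cannot compute $F'$, but it can compute the $\xi_i$. We now show that the corrupted samples account for a constant share of their sum, apart from an error of order $R$.

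\begin{lemma}\label{lem:spread}
Let $\Xi_B=\sum_{j\in B}\xi_j$. There is an absolute constant $C_2\ge1$ such that
\[
\Xi+V\le C_2(\Xi_B+R).
\]
\end{lemma}

\begin{proof}
The vector $\hat y_i-\tilde y_i$ is the $i$th column of $EZ$ plus $\sum_jZ_{ij}(\tilde y_j-\tilde y_i)$. By \eqref{eq:harmonic}, this sum vanishes for $i\in B$. For $i\in U$, split it into $j\in U$ and $j\in B$, and apply Cauchy--Schwarz with $\sum_{j\in B}Z_{ij}\le2g/s$. Together with Lemma~\ref{lem:sdp}, this gives
\[
V\lesssim\|EZ\|_F^2+F+\frac gsF'\lesssim R+\sqrt{RF'}+c_0F' .
\]
Since $Z$ is doubly stochastic, the triangle inequality gives
\[
F'\le3\Xi_B+6V,\qquad \Xi\le3(F+2F')+6V .
\]
For small $c_0$, the first of these and the bound on $V$ yield $F'\lesssim\Xi_B+R$. The same bound then holds for $V$, for $F$ by Lemma~\ref{lem:sdp}, and so for $\Xi$.
\end{proof}

These two lemmas did not use the tests in \textsc{Centers}, so the choice of $C_2$ is not circular.

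\begin{lemma}\label{lem:centers}
\textsc{Centers} returns exactly $k$ sets. They can be numbered so that
\[
\sum_r|P_r\triangle T_r|=O(q).
\]
\end{lemma}

\begin{proof}
Consider the rounds $h\le(76+4C_2)q$. By Lemma~\ref{lem:embed}, $g\le73q+h=O(q)$ in these rounds, so Lemma~\ref{lem:spread} applies. Suppose that $h\ge73q$. Then $g\le2h$ and $R\le2(\Lambda+\nu)h/s$.

If the first test causes a charge, then $C_2R<\Xi/2$. Lemma~\ref{lem:spread} gives $\Xi_B\ge\Xi/(2C_2)$.

If the second test causes a charge, then $V\le C_2(\Xi+R)\lesssim(\Lambda+\nu)q/s$, so $V\le(\Lambda+\nu)/20$. For $i\in U$, the $i$th column of $Y(I-Z)$ is $e_i^*+\tilde y_i-\hat y_i$. As $v$ is a top right singular vector and $\nu>20\Lambda$,
\[
\nu\|v_U\|^2\le\|(Y(I-Z))_U\|^2\le4\Lambda+2V\le\nu/2 .
\]

In both cases $B$ receives at least $1/(2C_2)$. This can happen at most $4C_2q$ times, so the loop ends in one of the rounds considered. At that time $\nu\le20\Lambda$ and $\Xi+R\lesssim\rho q$. Hence $V\lesssim\rho q$.

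Call $i$ \emph{typical} if $i\in U$ and $\|\hat y_i-\bar y_{r(i)}\|\le\sqrt\rho$. All but $O(q)<s/2$ indices of $[m]$ are typical. So every typical index is a core index. Also, for every core index $i$, the vector $\hat y_i$ is within $2\sqrt\rho$ of a typical $\hat y_j$, and hence within $3\sqrt\rho$ of some $\bar y_r$. The $\bar y_r$ are more than $12\sqrt\rho$ apart. There is therefore exactly one component for each $r$, and its typical members are those of $T_r$.
\end{proof}

We turn to \textsc{Project}. The inner products are integers with a skewed distribution, so their median can be too biased for our purpose. The phase of their characteristic function has a much smaller bias, and each sample has bounded influence on it. The median serves only to choose the branch.

\begin{lemma}\label{lem:project}
Outside a further event of probability at most $m^{-4}$, which depends only on $A$, every intact $i$ and every $r$ satisfy
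\[
|\hat\lambda_{ir}-\ip{x_i}{\mu_r}|\lesssim\rho+bq/s .
\]
\end{lemma}

\begin{proof}
Fix $i\in[m]$ and $r$, and condition only on $x_i$, with $\|x_i\|_1\le2np$. The original inner products $X_j=\ip{x_i}{x_j}$, for $j\in T_r\setminus\{i\}$, are $m_0\ge s/2$ independent copies of a variable $X$. This variable is a sum of independent Bernoulli variables with means at most $p$. Its mean is $\lambda=\ip{x_i}{\mu_r}\le2np^2\le2b^2$, and its variance is at most $\lambda$.

Let $\phi=\Ex e^{\ii\theta X}$. Then $|\phi e^{-\ii\theta\lambda}-1|\le\theta^2\lambda/2\le1/2$, so $|\phi|\ge1/2$. A Bernoulli variable of mean $a$ contributes to $\phi$ a factor whose argument is
\[
\arctan\frac{a\sin\theta}{1-a(1-\cos\theta)}=a\sin\theta+O(a^2\theta^3).
\]
The errors add up to $O(p\lambda\theta^3)=O(p\theta)$. Since $p\le\rho_0$,
\begin{equation}\label{eq:phase}
\arg\phi\equiv\lambda\sin\theta+O(\theta\rho)\pmod{2\pi}.
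\end{equation}

We need two estimates, and we note that $b\log m\lesssim s\rho$ by \eqref{eq:basic}. The variables $\cos\theta X$ and $\sin\theta X$ have variance at most $\theta^2\lambda$. So Bernstein's inequality gives
\begin{equation}\label{eq:ecf}
\Big|\frac1{m_0}\sum_je^{\ii\theta X_j}-\phi\Big|\lesssim\theta p\sqrt{\frac{n\log m}s}+\frac{\log m}s\lesssim\theta\rho .
\end{equation}
Next, $\Ex e^{\pm(X-\lambda)/b}\le e^{\lambda/b^2}\le e^2$, so $\Ex e^{|X-\lambda|/b}\le e^3$. Markov's inequality gives
\begin{equation}\label{eq:abs}
\sum_j|X_j-\lambda|\le b(3m_0+10\log m).
\end{equation}
Each estimate fails with probability $O(m^{-10})$, so we may assume both for all $i$ and $r$.

Now let $i$ be intact. By Lemma~\ref{lem:centers}, the list $(G_{ij})_{j\in P_r\setminus\{i\}}$ arises from the list $(X_j)$ by $O(q)$ insertions and deletions. So \eqref{eq:ecf} gives $|\hat\phi-\phi|\lesssim\theta\rho+q/s$. As $|\phi|\ge1/2$, the angle between $\hat\phi$ and $\phi$ obeys the same bound. By \eqref{eq:phase}, the congruence in \textsc{Project} has a solution $u_0$ with $|u_0-\lambda|\lesssim\rho+bq/s$.

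Since $\bar\lambda$ is the median of the modified list, at least $m_0/4$ of the $X_j$ satisfy $|X_j-\lambda|\ge|\bar\lambda-\lambda|$. By \eqref{eq:abs}, $|\bar\lambda-\lambda|\le12b+O(\rho)$. Hence $|\bar\lambda-u_0|\le1/\theta+\eta$, with $\eta\lesssim\rho+bq/s$. Distinct solutions are more than $6/\theta$ apart. If $\eta\le2/\theta$, it follows that $\hat\lambda_{ir}=u_0$. Otherwise $|\hat\lambda_{ir}-u_0|\le2|\bar\lambda-u_0|\le3\eta$. The lemma follows in both cases.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Suppose that $1\le q\le s/C$ and that \eqref{eq:sep} holds. With probability at least $1-m^{-3}$ over $A$, \textsc{Cluster} clusters exactly, simultaneously for all replacements of at most $q$ columns. It runs in polynomial time, and its output is unchanged when the data are rotated.
\end{theorem}

\begin{proof}
Fix $r\ne t$ and an intact $i\in T_r\cup T_t$. By Lemma~\ref{lem:project}, Lemma~\ref{lem:noise}(d) and \eqref{eq:sep},
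\[
\big|f_{rt}(i)-\ip{\mu_{r(i)}}{\mu_r-\mu_t}\big|\le O\big(\rho+bq/s+\sqrt\rho\,\|\mu_r-\mu_t\|\big)\le\tfrac1{10}\|\mu_r-\mu_t\|^2 .
\]
The value of $\ip{\mu_{r(i)}}{\mu_r-\mu_t}$ on $T_r$ exceeds its value on $T_t$ by $\|\mu_r-\mu_t\|^2$. Most members of $P_r$ are intact members of $T_r$, and likewise for $t$. So $\kappa_{rt}$ is within $\frac1{10}\|\mu_r-\mu_t\|^2$ of the midpoint of these two values. Thus $f_{rt}(i)>\kappa_{rt}$ if $i\in T_r$, and $f_{rt}(i)<\kappa_{rt}$ if $i\in T_t$. Every intact index therefore qualifies for its own cluster and for no other.

The algorithm solves $O(m)$ convex programs of polynomial size, and it sees the data only through $G$.
\end{proof}

When nothing is corrupted, the filters can be omitted and $k$ is the only input needed, as in \cite{mitra}. Given Lemma~\ref{lem:ideal}, the argument follows \cite{royer,gv}. Let $K^0$ equal $G$ off the diagonal. Put $K^0_{ii}=G_{ij}$, where $j\ne i$ minimizes $\max_{a\ne i,j}|G_{ia}-G_{ja}|$.

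\begin{theorem}\label{thm:clean}
Suppose that no column is corrupted, $s\ge C$ and $\Delta^2\ge C\rho_0$. Consider maximizing $\tr(K^0Z)$ over entrywise nonnegative $Z\succeq0$ with $Z\one=\one$ and $\tr Z=k$. With probability at least $1-m^{-4}$, the unique maximizer is $Q=\sum_r\one_{T_r}\one_{T_r}^T/m_r$.
\end{theorem}

\begin{proof}
The chosen $j$ is a neighbor of $i$, so Lemma~\ref{lem:ideal} holds with $d_i=K^0_{ii}$. Adding a multiple of $I$ to $K^0$ does not change the maximizers. We may therefore take the objective to be $\tr(YZY^T)$, where $Y$ has columns $y_i^*$. Define $F$ and $a_{rt}$ as before, with $U=[m]$. For feasible $Z$,
\[
\tr((I-Q)Z)=k-\sum_r\frac{a_{rr}}{m_r}=\sum_{r\ne t}\frac{a_{rt}}{m_r}\le\frac{4F}{s\Delta^2}.
\]
Expanding $y_i^*=\bar y_{r(i)}+e_i^*$ and using Lemma~\ref{lem:ideal}(b,c) gives
\[
\tr(Y(Z-Q)Y^T)\le-\frac F2+\frac F{50}+2\Lambda\tr((I-Q)Z)\le-\frac F4 .
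\]
So a maximizer has $F=0$. It is then block diagonal with $\tr((I-Q)Z)=0$, and hence $Z=QZQ=Q$.
\end{proof}

It remains to show that the separation is necessary. Recall that $\Delta^2\le n\sigma^4$ for all centers in the model, so the first bound in \eqref{eq:low} costs only a constant factor.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C'>0$ with the following property. Fix $q\ge0$ and cluster sizes $m_1\ge\dots\ge m_k=s\ge2$, where $2\le k\le\sqrt m$, $m\ge C'$ and $n\ge C'\log m$. Suppose that
\begin{equation}\label{eq:low}
0<\Delta^2\le c\min\Big\{n\sigma^4,\ \ \sigma^2\log m+\sigma^2\sqrt{\frac{n\log m}s}+\frac qs\big(1+\sigma^2\sqrt n\big)\Big\}.
\end{equation}
Then for every algorithm there are centers in $[0,\sigma^2]^n$ at mutual distance at least $\Delta$, clusters of the given sizes, and an adversary replacing at most $q$ samples by $0/1$ vectors, such that the algorithm fails to cluster exactly with probability at least $1/3$.
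\end{theorem}

\begin{proof}
Define $\delta\in(0,1/2]$ by $np^2\delta^2=20\Delta^2$. Let $\mu_1=\frac p2\one$. For $r\ge2$, let $\mu_r=\frac p2(\one+\delta\zeta_r)$, where the $\zeta_r$ are independent and uniform on $[-1,1]^n$. Each squared distance has mean at least $np^2\delta^2/12$. By Hoeffding's inequality, all distances are at least $\Delta$ with probability at least $0.99$. So it suffices to force failure with probability $0.45$ for these random centers. We use Pinsker's inequality and the bound
\begin{equation}\label{eq:kl}
\KL(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(v))\le\frac{(u-v)^2}{v(1-v)} .
\end{equation}

\emph{Case 1: the corruption term is the largest of the three terms in \eqref{eq:low}.} Then $\Delta^2\le3c\,bq/s$. Consider two instances. In the first, $1\in T_k$ and $2\in T_1$. In the second, these two labels are exchanged. All other labels agree, and $3\in T_1$. We couple the instances.

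In both, after averaging over the centers, $x_1$ and $x_2$ are independent vectors with independent $\mathrm{Ber}(p/2)$ entries. Take them to be the same in the two instances. Given $x_1$ and $x_2$, the coordinates of $\zeta_k$ in the first instance are independent, with densities $(1+a_lu)/2$ on $[-1,1]$, where
\[
a_l=\delta\ \text{ if }x_1(l)=1,\qquad a_l=-\frac{p\delta}{2-p}\ \text{ if }x_1(l)=0 .
\]
Note that $\Ex|a_l|=p\delta$ and $\Ex a_l^2\le p\delta^2$. The same holds in the second instance, with numbers $a_l'$ determined by $x_2$.

The distribution function of this density is $(u+1)/2+a_l(u^2-1)/4$. If we couple by quantiles, the two values of $\zeta_k(l)$ differ by at most $(|a_l|+|a_l'|)/2$. The two resulting centers $\mu_k,\mu_k'$ satisfy
\[
\Ex\|\mu_k-\mu_k'\|_1\le np^2\delta^2/2,\qquad \Ex\|\mu_k-\mu_k'\|^2\le np^3\delta^4/4 .
\]
The total variation distance between their product distributions is at most $\|\mu_k-\mu_k'\|_1$. All coordinates lie in $[p/4,3p/4]$, so by \eqref{eq:kl} it is also at most $\sqrt{8/p}\,\|\mu_k-\mu_k'\|$. Its mean is therefore at most
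\[
20\Delta^2\min\Big\{\frac12,\ \frac{\sqrt2}{p\sqrt n}\Big\}\le\frac{60\Delta^2}b .
\]
Couple each of the other $s-1$ samples of $T_k$ maximally. Take all remaining centers and samples to be equal in the two instances. The expected number of columns that differ is at most $60s\Delta^2/b\le q/10$. So with probability at least $0.9$, at most $q$ columns differ.

In the first instance, the adversary draws the second data matrix from this coupling, conditionally on the centers and samples it sees. If at most $q$ columns differ, it substitutes them. In the second instance it does nothing. With probability at least $0.9$ the algorithm gets the same input in both, and we give it the same random bits. The indices $1,2,3$ are always intact. Success requires separating $1$ from $3$ in the first instance and joining them in the second. So the two failure probabilities add up to at least $0.9$.

\emph{Case 2: one of the other two terms is the largest.} No corruption is needed. Fix $m_1+1\ge\sqrt m$ candidate indices. Put a uniformly random candidate $j$ in $T_k$ and the others in $T_1$, and fix all remaining labels. Exact clustering determines $j$. Let $\mathbb P_j$ be the law of the data given $j$, and let $\mathbb P_0$ be the law when all candidates are drawn from $\mu_1$.

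The sample $x_j$ has the same marginal law under both. Hence $\KL(\mathbb P_j\|\mathbb P_0)=n\,\mathrm I(X;X')$, where $\mathrm I$ is mutual information, $X=x_j(1)$, and $X'$ lists the first coordinates of the other samples of $T_k$. Write $\zeta=\zeta_k(1)$. By \eqref{eq:kl},
\[
\mathrm I(X;\zeta)\le p\delta^2,\qquad \mathrm I(X;X')\le p\delta^2\,\Ex\big(\Ex[\zeta\mid X']^2\big).
\]
The last expectation is at most $1$. By Pinsker's inequality it is also at most $2\,\mathrm I(\zeta;X')$. The entries of $X'$ are independent given $\zeta$, so $\mathrm I(\zeta;X')\le sp\delta^2$. Thus
\[
\KL(\mathbb P_j\|\mathbb P_0)\le\min\Big\{\frac{20\Delta^2}p,\ \frac{800s\Delta^4}{np^2}\Big\}\le\frac{\log m}8
\]
for small $c$. By Fano's inequality, the failure probability is at least
\[
1-\frac{\frac18\log m+\log2}{\frac12\log m}\ge\frac12 . \qedhere
\]
\end{proof}

The two bounds can differ only through the term $1/w_{\min}$ in $L$, when there are very small clusters and few corruptions. We do not claim that this term is necessary. For uncorrupted Gaussian mixtures with many samples, higher moments give a much better dependence on the number of clusters \cite{liliu}. We do not know whether they can do so in the present setting.

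\end{document}
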